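\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Zero-Error Capacity\\Formula for the $(1,w)$-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Kova\v{c}evi\'c expressed the zero-error capacity of the $(1,w)$-channel, for every
$w \geq 2$, in terms of Fibonacci numbers.
We give a simpler, self-contained proof.
Deleting or appending one pulse yields a recurrence for the size of an optimal code,
and the recurrence determines that size at every length.
\end{abstract}

\section{Introduction}

Write $C_{1,w}$ for the zero-error capacity of the $(1,w)$-channel, and $C^{(AAS)}$ for
that of the parallel asynchronous channel with arbitrarily many skews under the no switch
assumption.
Engelberg and Keren \cite[Cor.~11 and Cor.~15]{ek} related the two by the bounds
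\begin{equation}
\label{eq:ek}
  \log_2 \phi \leq C^{(AAS)} \leq \inf_{w \geq 2} C_{1,w} ,
  \qquad \phi = \tfrac{1+\sqrt{5}}{2} ,
\end{equation}
which we quote in the form given in \cite{k}.
Kova\v{c}evi\'c \cite[Thm~1]{k} then computed $C_{1,w}$ and deduced that the bounds
coincide.
The purpose of this note is to simplify that computation.

Fix an integer $w \geq 2$.
We take the signaling interval as the unit of time and subtract the propagation delay,
both being known to the receiver.
An \emph{input} of length $n$ to the $(1,w)$-channel is a set
$x \subseteq [n] = \{1, \ldots, n\}$, which lists the slots in which a pulse is sent.
The pulse from slot $k$ arrives at time $k + \tau_k$, where
\begin{equation}
\label{eq:model}
  \tau_k \in
  \begin{cases}
    \{ +\frac12 \} ,           & k \equiv 1 \pmod{w} , \\
    \{ -\frac12 \} ,           & k \equiv 0 \pmod{w} , \\
    \{ -\frac12, +\frac12 \} , & \text{otherwise} ,
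  \end{cases}
\end{equation}
and every combination of these deviations can occur.
Thus each pulse stays within its own group of $w$ slots.
The received waveform is $\sum_{k \in x} p(\,\cdot - k - \tau_k)$, where $p$ is a known
nonzero pulse of duration at most $1$.
Pulses with different arrival times do not overlap, so knowing the waveform is the same
as knowing how many pulses arrive at each time.
We therefore call the multiset of arrival times the \emph{output}.

A \emph{zero-error code} of length $n$ is a family of subsets of $[n]$, no two of which
can produce the same output.
Let $M(n)$ be the largest size of such a code; in particular, $M(0) = 1$.
With one group counted as one channel use, the zero-error capacity \cite{shannon} in bits
per slot is
\begin{equation}
\label{eq:cap}
  C_{1,w} = \lim_{q \to \infty} \frac{1}{qw} \log_2 M(qw) .
\end{equation}

The proof in \cite{k}, like the treatment of shift channels in \cite{kst}, represents the
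inputs of each weight as lattice points of a simplex.
It characterizes the confusable pairs, shows that rounding coordinates is an adjacency
reducing mapping, and applies a theorem of Shannon \cite[Thm~3]{shannon} to pass from one
group to many.
A sum of binomial coefficients then has to be identified with a Fibonacci number.
The proof below needs none of these steps, because it obtains a recurrence for $M(n)$
itself.
Its closest precursor is the recursive construction of Kova\v{c}evi\'c and Popovski
\cite{kp}, which is discussed after the proof.

\section{The results}

\begin{theorem}
\label{thm:main}
Let $F_0 = 1$, $F_1 = 2$, and $F_r = F_{r-1} + F_{r-2}$ for $r \geq 2$.
For every $w \geq 2$, $q \geq 0$ and $0 \leq r \leq w$, the $(1,w)$-channel has
$M(qw + r) = F_w^{\,q} F_r$.
In particular, $C_{1,w} = \frac{1}{w} \log_2 F_w$.
\end{theorem}

\begin{IEEEproof}
Fix $n \geq 1$, and let $t$ be the earliest time at which a pulse from slot $n$ can arrive.
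Put $m = n - 1$ if $n \equiv 1 \pmod{w}$, in which case $t = n + \frac12$.
Otherwise put $m = n - 2$; then $t = n - \frac12$, and a pulse from slot
$n - 1 \not\equiv 0 \pmod{w}$ can also arrive at $t$.
In both cases, \emph{pulses from slots $m + 1, \ldots, n$ can arrive at $t$, while pulses
from $[m]$ must arrive before $t$.}
We claim that
\begin{equation}
\label{eq:rec}
  M(n) = M(n-1) + M(m) .
\end{equation}

\emph{Upper bound.}
In a zero-error code of length $n$, at most $M(m)$ codewords are contained in $[m]$.
The last pulse of any other codeword $x$ can arrive at $t$; delete it to get
$x' \subseteq [n-1]$.
If $x'$ and $y'$ have a common output (as they do when $x' = y'$), adding one arrival at
$t$ gives a common output of $x$ and $y$, so $x = y$.
Hence the sets $x'$ are distinct and form a zero-error code, and there are at most
$M(n-1)$ of them.

\emph{Lower bound.}
Take largest zero-error codes $\mathcal{A}$ and $\mathcal{B}$ of lengths $m$ and $n - 1$.
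The family
\[
  \mathcal{A} \cup \big\{ b \cup \{n\} : b \in \mathcal{B} \big\}
\]
has $M(m) + M(n-1)$ members and can be decoded as follows.
If nothing arrives at time $t$ or later, the input belongs to $\mathcal{A}$, and the output
identifies it.
Otherwise the input is $b \cup \{n\}$ with $b \in \mathcal{B}$.
No pulse arrives after the one from slot $n$, so removing one copy of the latest arrival
time leaves an output of $b$, which identifies $b$.
This proves \eqref{eq:rec}.

By \eqref{eq:rec}, the second term of $M(qw), M(qw+1), \ldots, M(qw+w)$ is twice the first,
and each later term is the sum of the preceding two.
Thus $M(qw + r) = F_r M(qw)$ for $0 \leq r \leq w$.
The case $r = w$ gives $M(qw) = F_w^{\,q}$, and \eqref{eq:cap} gives the capacity.
\end{IEEEproof}

The code and decoder in the lower bound are adapted, with time reversed, from
\cite[Thm~7, Rem.~2 and Sec.~II-C]{kp}, where the Fibonacci recurrence is obtained for a
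timing channel without groups.
Optimality is shown there by first rewriting an arbitrary code into a normal form and then
removing prefixes \cite[Prop.~5 and Lem.~6]{kp}.
Deleting one pulse is a shortcut for those two steps.
Our other change is to run the recurrence through the group boundaries, which accounts for
coding across several groups without any further argument.

As noted in \cite{k}, the capacity stays the same if the deviation $\tau_k = 0$ is also
permitted.
The proof above covers this variant too.
The waveform still determines the arrival times, since distinct translates of a nonzero
pulse of finite duration are linearly independent.
The only change is that $t = n$ when $n \equiv 1 \pmod{w}$ and $\tau_n = 0$ is permitted.

For completeness, we also recover \cite[Cor.~2]{k}.

\begin{corollary}
The capacities $C_{1,w}$, $w \geq 2$, have infimum and limit equal to $\log_2 \phi$.
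Hence, by \eqref{eq:ek}, $C^{(AAS)} = \log_2 \phi$.
\end{corollary}

\begin{IEEEproof}
The inequalities $\phi^r \leq F_r \leq \phi^{r+1}$ hold for $r = 0, 1$, and therefore for
all $r$ by induction, because $\phi^2 = \phi + 1$.
Theorem~\ref{thm:main} now gives
$\log_2 \phi \leq C_{1,w} \leq \big(1 + \frac{1}{w}\big) \log_2 \phi$.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{ek}
S.~Engelberg and O.~Keren,
``Reliable Communications Across Parallel Asynchronous Channels With Arbitrary Skews,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, no.~2, pp.~1120--1129, Feb. 2017.

\bibitem{k}
M.~Kova\v{c}evi\'c,
``A Note on Parallel Asynchronous Channels with Arbitrary Skews,''
arXiv:1710.09575, 2017.

\bibitem{kp}
M.~Kova\v{c}evi\'c and P.~Popovski,
``Zero-Error Capacity of a Class of Timing Channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp.~6796--6800, Nov. 2014.
Numbering as in arXiv:1311.1339.

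\bibitem{kst}
M.~Kova\v{c}evi\'c, M.~Stojakovi\'c, and V.~Y.~F.~Tan,
``Zero-Error Capacity of $P$-ary Shift Channels and FIFO Queues,''
\emph{IEEE Trans. Inf. Theory}, 2017, doi:10.1109/TIT.2017.2756667.

\bibitem{shannon}
C.~E.~Shannon,
``The Zero Error Capacity of a Noisy Channel,''
\emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, Sep. 1956.

\end{thebibliography}

\end{document}
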